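# A Short Global Convergence Proof for an Amended Trust Region Method for Nonlinear Inequalities, and a Counterexample for the Original Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chin's global convergence theorem for a trust region feasibility restoration algorithm asserts that each accumulation point is feasible, is a KKT point of a constraint violation problem, or fails the strict Mangasarian–Fromovitz condition (SMFCQ). If SMFCQ presupposes a KKT multiplier, the theorem reduces to finiteness of the inner loop, which we prove. If SMFCQ may hold at non-KKT points, as it does in Chin's argument, the theorem is false, already for two linear inequalities in two variables.

We amend the algorithm by one step and prove the intended conclusion from a single elementary lemma. We assume twice continuously differentiable constraints, globally solved subproblems, and bounded iterates, trial points and Hessian approximations. Chin's supplementary assumption is not needed, and the ordinary Mangasarian–Fromovitz condition replaces SMFCQ. The same proof covers the original algorithm whenever an identity asserted in Chin's proof holds.

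**Keywords** nonlinear inequalities, feasibility restoration, trust region, SQP, global convergence, counterexample.

## 1 Introduction

We study the convergence of a trust region method for the system

$$c_i(\mathbf x)\le 0,\qquad i=1,\dots,m,\tag{1.1}$$

where $\mathbf x\in\mathbb R^n$. Such systems have to be solved in the restoration phase of filter methods (see Fletcher and Leyffer [3]). Progress is measured by the violation

$$h(\mathbf x)=\sum_{i=1}^m\max\{0,c_i(\mathbf x)\}.$$

A local method cannot always drive $h$ to zero. If it approaches an infeasible point $\mathbf z$, one asks that $\mathbf z$ be a Karush–Kuhn–Tucker (KKT) point of

$$P\ \left\{\begin{array}{ll}\underset{\mathbf x}{\text{minimize}}&\displaystyle\sum_{i\in\mathcal V(\mathbf z)}c_i(\mathbf x)\\[2mm] \text{subject to}&c_i(\mathbf x)\le0,\quad i\notin\mathcal V(\mathbf z),\end{array}\right.$$

where $\mathcal V(\mathbf z)=\{i:c_i(\mathbf z)>0\}$.

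Fletcher and Leyffer [2] treat (1.1) by placing some of the functions $c_i$ in the objective, keeping the others as constraints, and judging steps with a filter. Chin [1] replaces the filter by a sufficient reduction test on $h$. The main result there, [1, Theorem 2], says that the algorithm either stops at a feasible or KKT point, or has accumulation points, each of which is feasible, is a KKT point, or fails SMFCQ. Its proof takes four lemmas, a range and null space decomposition, and a supplementary assumption (A4) on the predicted reduction at large radii. It follows the pattern of Fletcher, Leyffer and Toint [4], which is also used by Kiessling, Leyffer and Vanaret [6]. We know of no other proof of Chin's theorem and of no published correction.

The theorem has two readings, because SMFCQ is defined through a multiplier vector. For Kyparisis [8] this vector is a KKT multiplier. Every point then either is a KKT point or fails SMFCQ, and the theorem says only that the algorithm is well defined. Chin intends more, since [1, Lemma 4] concerns non-KKT points at which SMFCQ holds. **In this intended sense the theorem is false, so it cannot be proved without a change.** Under Chin's standard assumptions (A1)–(A3), with subproblems solved globally and without (A4), we prove the following.

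- The original algorithm is well defined, so the theorem holds in the first reading (Theorems 1 and 2(i)).
- After one step is added to the algorithm, the intended conclusion holds in full. The weaker Mangasarian–Fromovitz constraint qualification (MFCQ) suffices (Theorem 2(ii)).
- The same conclusion holds for the original algorithm if an identity asserted in the proof of [1, Lemma 4] is taken as a hypothesis (Theorem 2(iii)).

Theorem 3 shows that the last hypothesis cannot simply be omitted, even when (A4) holds.

The proof compares the subproblem solutions near an accumulation point with one fixed vector. This vector serves for all the relevant index sets and for all radii exceeding its length. As a result we need no projection, pseudo-inverse or one-dimensional minimization, and no assumption about large radii.

Several ingredients are borrowed. Descent directions that point strictly into the active constraints are classical in feasible direction methods (see Topkis and Veinott [10]). Restarting each iteration above a fixed radius appears in Friedlander, Martínez and Santos [5], and catching the halved radius in an acceptable interval is the argument of [4] and [1]. Larson, Menickelly and Zebiane [9] recently used inward directions, a radius reset and a criticality measure to obtain Fritz John limit points for a different method, whose iterates are feasible. Our added step moves functions from the objective to the constraints, as Fletcher and Leyffer [2, 3] do. Its acceptance test is a forcing condition of the kind used in direct search (see Kolda, Lewis and Torczon [7]).

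Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, $\mathcal E(\mathbf z)=\{i:c_i(\mathbf z)=0\}$, and $\mathbf g(\mathbf z)=\sum_{i\in\mathcal V(\mathbf z)}\nabla c_i(\mathbf z)$. We call $\mathbf z$ a *KKT point* if

$$\mathbf g(\mathbf z)+\sum_{i\in\mathcal E(\mathbf z)}\lambda_i\nabla c_i(\mathbf z)=\mathbf 0\quad\text{for some }\lambda_i\ge0 .$$

By Farkas' lemma, $\mathbf z$ is not a KKT point if and only if some $\mathbf s$ satisfies

$$\mathbf g(\mathbf z)^T\mathbf s<0,\qquad \nabla c_i(\mathbf z)^T\mathbf s\le0\quad(i\in\mathcal E(\mathbf z)).\tag{1.2}$$

The definition in [1] excludes only some of the directions (1.2), so a KKT point in our sense is also one in the sense of [1].

## 2 Algorithmic Description

At the iterate $\mathbf x_k$, let $\mathbf W_k$ be a Hessian approximation and put $l_i(\mathbf d)=c_i(\mathbf x_k)+\nabla c_i(\mathbf x_k)^T\mathbf d$. For $I\subseteq\mathcal V(\mathbf x_k)$ and $\rho>0$, consider

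$$QP(I,\rho)\ \left\{\begin{array}{ll}\underset{\mathbf d}{\text{minimize}}&\displaystyle q_I(\mathbf d)=\sum_{i\in I}l_i(\mathbf d)+\tfrac12\mathbf d^T\mathbf W_k\mathbf d\\[2mm] \text{subject to}&l_i(\mathbf d)\le0,\quad i\notin I,\\ &\|\mathbf d\|\le\rho.\end{array}\right.$$

As in the proofs of [1], solving a subproblem means finding a global minimizer. For such a *trial step* $\mathbf d$, the actual and predicted reductions are

$$\Delta h=h(\mathbf x_k)-h(\mathbf x_k+\mathbf d),\qquad \Delta q=h(\mathbf x_k)-q_I(\mathbf d).$$

We say that $\mathbf d$ *overshoots* if $l_i(\mathbf d)<0$ for some $i\in I$. The model then counts the decrease of $c_i$ below zero as a gain, although $h$ does not.

The *original* algorithm below omits Step 3. The *amended* algorithm includes it.

**Feasibility Restoration Algorithm**

Choose $\mathbf x_0$, $\sigma\in(0,1)$ and $\rho_{\min}>0$, and put $k=0$.

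**Step 1** Stop if $\mathbf x_k$ satisfies (1.1) or is a KKT point. Otherwise choose $\mathbf W_k$ and any $\rho\ge\rho_{\min}$.

**Step 2** Put $I=\mathcal V(\mathbf x_k)$ and solve $QP(I,\rho)$ for $\mathbf d$. If $\Delta h\ge\sigma\Delta q$, go to Step 5.

**Step 3** (amended algorithm only) If $\mathbf d$ overshoots, then:

- remove from $I$ all $i$ with $l_i(\mathbf d)<0$ and solve $QP(I,\rho)$ for a new $\mathbf d$, repeating until $\mathbf d$ does not overshoot;
- if now $\Delta h\ge\sigma\rho^2$, go to Step 5.

**Step 4** Halve $\rho$ and go to Step 2.

**Step 5** Accept the step: put $\mathbf x_{k+1}=\mathbf x_k+\mathbf d$, increase $k$ by one, and go to Step 1.

The subproblem in Step 2 admits $\mathbf d=\mathbf 0$, with value $h(\mathbf x_k)$, so it has a solution and $\Delta q\ge0$. Each subproblem in Step 3 admits the preceding $\mathbf d$. Since $I$ shrinks, Step 3 solves at most $m$ subproblems. No accepted step increases $h$.

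The description in [1] has three further features, all of which our original algorithm covers.

1. It adds the constraints $l_i(\mathbf d)\le0$ for those $i\in\mathcal V(\mathbf x_k)$ for which the current solution already satisfies them, and solves again. These indices form a set $\bar{\mathcal J}$ and *remain in the objective*. The optimal value is therefore unchanged, and the result still solves the subproblem of Step 2.
2. It calls an auxiliary subproblem, but only if $\Delta q<0$. This never happens.
3. Its radius update is a particular way of choosing $\rho\ge\rho_{\min}$ in Step 1.

Our stopping test is the one used in the proof of [1, Theorem 1].

## 3 Global Convergence

We keep the standard assumptions of [1].

**Standard Assumptions**

**(A1)** All iterates $\mathbf x_k$ and trial points $\mathbf x_k+\mathbf d$ lie in a compact convex set $\mathcal S$.

**(A2)** Each $c_i$ is of class $C^2$ on a neighbourhood of $\mathcal S$.

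**(A3)** The sequence $\{\mathbf W_k\}$ is bounded.

**Remark** By these assumptions and Taylor's theorem, there is $M\ge1$, independent of $k$, such that

$$|\nabla c_i(\mathbf x_k)^T\mathbf d|\le M\|\mathbf d\|,\qquad \tfrac12|\mathbf d^T\mathbf W_k\mathbf d|\le M\|\mathbf d\|^2,\qquad \sum_{i=1}^m|c_i(\mathbf x_k+\mathbf d)-l_i(\mathbf d)|\le M\|\mathbf d\|^2.\tag{3.1}$$

The first two bounds hold for all $\mathbf d$, and the third for all trial steps. Put $K=8M/(1-\sigma)$, so that $K\ge8$.

The following lemma gives both finiteness of the inner loop and global convergence.

**Lemma 1** *Assume (A1)–(A3), and suppose that the algorithm does not stop at $\mathbf x_k$. Let an index set $V$, a vector $\mathbf s$ with $\|\mathbf s\|=1$, and a number $r\in(0,\rho_{\min}]$ satisfy, at $\mathbf x=\mathbf x_k$,*

$$c_i(\mathbf x)>2Mr\qquad(i\in V),\tag{3.2}$$

$$c_i(\mathbf x)+r\nabla c_i(\mathbf x)^T\mathbf s\le0\qquad(i\notin V),\tag{3.3}$$

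$$\sum_{i\in V}\nabla c_i(\mathbf x)^T\mathbf s<-(K+M)r.\tag{3.4}$$

*For the original algorithm, suppose also that no trial step of iteration $k$ with $r\le\rho<2r$ overshoots. Then iteration $k$ accepts a step, and $h(\mathbf x_k)-h(\mathbf x_{k+1})\ge\sigma r^2$.*

**Proof** Let $I\supseteq V$ and $\rho\ge r$. By (3.3), the vector $r\mathbf s$ is feasible for $QP(I,\rho)$, and the terms $l_i(r\mathbf s)$ with $i\in I\setminus V$ are nonpositive. Hence (3.1) and (3.4) give

$$q_I(r\mathbf s)\le\sum_{i\in V}l_i(r\mathbf s)+Mr^2\le h(\mathbf x_k)-Kr^2 .$$

A minimizer does at least as well, so

$$\Delta q\ge Kr^2\qquad\text{whenever }I\supseteq V\text{ and }\rho\ge r.\tag{3.5}$$

In Step 2 we have $I\supseteq V$ by (3.2). Thus any step accepted at a radius $\rho\ge r$, by either test, has $\Delta h\ge\sigma r^2$. The radius starts at or above $r$ and is halved, so it reaches $[r,2r)$ unless a step is accepted earlier. It remains to show that a step is accepted at such a radius.

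Let $r\le\rho<2r$. By (3.1) and (3.2), $l_i>0$ throughout the trust region for $i\in V$. So Step 3 removes no index of $V$, and (3.5) applies to every trial step at this radius.

If such a step $\mathbf d$ does not overshoot, then $\sum_{i\in I}l_i(\mathbf d)=\sum_{i=1}^m\max\{0,l_i(\mathbf d)\}$. Since $t\mapsto\max\{0,t\}$ is 1-Lipschitz, (3.1) yields $h(\mathbf x_k+\mathbf d)\le q_I(\mathbf d)+2M\rho^2$. Moreover $2M\rho^2\le8Mr^2=(1-\sigma)Kr^2\le(1-\sigma)\Delta q$. Therefore

$$\Delta h\ \ge\ \Delta q-2M\rho^2\ \ge\ \sigma\Delta q\ \ge\ \sigma Kr^2\ \ge\ \sigma\rho^2,$$

and $\mathbf d$ passes both tests. A step that does not overshoot is supplied by Step 2 or Step 3 in the amended algorithm, and by hypothesis in the original one. *q.e.d.*

**Theorem 1** *Under (A1)–(A3), the inner loop (Steps 2 to 4) of either algorithm is finite.*

**Proof** The loop is entered only if $\mathbf x_k$ is not a KKT point. Take $V=\mathcal V(\mathbf x_k)$ and a unit vector $\mathbf s$ satisfying (1.2) at $\mathbf x_k$. Then (3.2)–(3.4) hold for all small $r>0$. By (3.1) and (3.2), no trial step with $\rho<2r$ overshoots. Lemma 1 applies. *q.e.d.*

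Since $r$ can be arbitrarily small here, (3.5) also shows that $\Delta q>0$ in Step 2 at every radius, as [1] requires of accepted steps.

We turn to the constraint qualifications. MFCQ holds at $\mathbf z$ if some $\mathbf w$ satisfies $\nabla c_i(\mathbf z)^T\mathbf w<0$ for all $i\in\mathcal E(\mathbf z)$. For SMFCQ, [1] splits $\mathcal E(\mathbf z)$ into sets $\mathcal E_1$ and $\mathcal E_2$, with positive and zero multipliers respectively, and requires that

1. the gradients $\nabla c_i(\mathbf z)$, $i\in\mathcal E_1$, be linearly independent;
2. some $\mathbf u$ satisfy $\nabla c_i(\mathbf z)^T\mathbf u=0$ on $\mathcal E_1$ and $\nabla c_i(\mathbf z)^T\mathbf u<0$ on $\mathcal E_2$.

However the splitting is chosen, SMFCQ implies MFCQ. Indeed, choose $\mathbf v$ with $\nabla c_i(\mathbf z)^T\mathbf v=-1$ on $\mathcal E_1$, and take $\mathbf w=\mathbf u+t\mathbf v$ with $t>0$ small.

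For the original algorithm only, we use the following condition at an accumulation point $\mathbf x^\infty$.

**(Z)** There are $\mu,\tau>0$ and a subsequence $\mathbf x_k\to\mathbf x^\infty$ along which no trial step overshoots if its radius satisfies

$$\mu\Big(\sum_{i\in\mathcal E(\mathbf x^\infty)}c_i(\mathbf x_k)^2\Big)^{1/2}\le\rho\le\tau.\tag{3.6}$$

Absence of overshoot is equivalent to the identity $\sum_{i\in\bar{\mathcal J}}l_i(\mathbf d)=0$. The proof of [1, Lemma 4] asserts this identity on the interval (3.6), just before its inequality (3.24), by an appeal to continuity. Condition (Z) does hold if, for instance, $\mathcal V(\mathbf x_k)=\mathcal V(\mathbf x^\infty)$ along a subsequence converging to $\mathbf x^\infty$, because the violated constraints then stay away from zero.

**Theorem 2** *Assume (A1)–(A3).*

*(i) Each of the two algorithms stops at a solution of (1.1), stops at a KKT point, or generates an infinite sequence that has an accumulation point.*

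*(ii) For the amended algorithm, every accumulation point satisfies (1.1), is a KKT point, or fails MFCQ and hence SMFCQ.*

*(iii) For the original algorithm, the conclusion of (ii) holds at every accumulation point satisfying (Z).*

**Proof** Part (i) follows from Theorem 1 and the compactness of $\mathcal S$.

For (ii) and (iii), suppose that an accumulation point $\mathbf x^\infty$ satisfies MFCQ and is not a KKT point. Add a small positive multiple of the MFCQ vector to a solution of (1.2), and normalize. This gives a unit vector $\mathbf s$ for which all the inequalities (1.2) are strict at $\mathbf x^\infty$.

Put $V=\mathcal V(\mathbf x^\infty)$, and fix $r\in(0,\rho_{\min}]$ so small that (3.2)–(3.4) hold strictly at $\mathbf x=\mathbf x^\infty$. By continuity they hold at $\mathbf x_k$ for all large $k$ in any subsequence converging to $\mathbf x^\infty$. In case (iii), use the subsequence in (Z) and take $r\le\tau/2$. The left side of (3.6) tends to zero, so (3.6) eventually covers $[r,2r)$.

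Lemma 1 now gives $h(\mathbf x_k)-h(\mathbf x_{k+1})\ge\sigma r^2$ for infinitely many $k$. This is impossible, since $h(\mathbf x_k)$ is nonincreasing and nonnegative. *q.e.d.*

This completes the convergence proof. We finally show that the original algorithm can jam at a non-stationary point, a type of failure known for other methods from Wolfe [11]. Recall that assumption (A4) of [1] requires, near the accumulation point and for radii above a threshold,

$$\Delta l:=-\mathbf g(\mathbf x_k)^T\mathbf d\ge\tfrac23\varepsilon\rho,\qquad \Delta q\ge\tfrac13\min\{\varepsilon\rho,\,2\varepsilon^2/(9M)\}.$$

Here $\varepsilon>0$ satisfies $\sum_{i\in\mathcal V(\mathbf x^\infty)}\nabla c_i(\mathbf x_k)^T\mathbf s\le-\varepsilon$ for some $\mathbf s$ with $\|\mathbf s\|\le1$ and $\nabla c_i(\mathbf x_k)^T\mathbf s\le0$ on $\mathcal E(\mathbf x^\infty)$.

**Theorem 3** *Apply the original algorithm, with any $\sigma\in(0,1)$, to the consistent system*

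$$c_1(u,v)=2+u-5v\le0,\qquad c_2(u,v)=6v\le0.$$

*Take $\mathbf x_0=(\frac13,\frac13)$ and the exact Hessian $\mathbf W_k=\mathbf 0$, and begin every iteration with $\rho=\rho_{\min}=1$. Then (A1)–(A4) hold and $\mathbf x_k=4^{-k}\mathbf x_0\to\mathbf 0$. The origin is infeasible, is not a KKT point, and satisfies conditions 1 and 2 of SMFCQ for every splitting of its active set.*

**Proof** Suppose that $\mathbf x_k=(t,t)$ with $t=4^{-k}/3$. Both constraints are violated and $\mathbf g(\mathbf x_k)=(1,1)$, so the algorithm does not stop. Step 2 minimizes $d_1+d_2$ over $\|\mathbf d\|\le\rho$. The unique solution is $\mathbf d=(-\rho,-\rho)$, with $\Delta l=\Delta q=2\rho$. On the diagonal,

$$h(y,y)=\begin{cases}2+2y,&0\le y\le\frac13,\\ 2-4y,&y\le0.\end{cases}$$

The radii $1,\frac12,\dots,\frac12 4^{-k}$ are all at least $\frac32t$. For each of them $t-\rho\le-t/2$, so $\Delta h\le0$ and the step is rejected. The next radius is $\frac34t$. It gives $\Delta h=2\rho=\Delta q$, so $\mathbf x_{k+1}=(t/4,t/4)$. Twice the accepted radius is less than $\rho_{\min}$, so restarting at $\rho=1$ agrees with the update rule of [1]. The formula for $\mathbf x_k$ follows by induction.

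Assumptions (A1)–(A3) hold with $\mathcal S=[-1,1]^2$. At the origin,

$$\mathcal V=\{1\},\qquad\mathcal E=\{2\},\qquad\nabla c_1=(1,-5),\qquad\nabla c_2=(0,6).$$

If $\|\mathbf s\|\le1$ and $s_2\le0$, then $\nabla c_1^T\mathbf s\ge-1$. Hence $\varepsilon\le1$, and (A4) follows from $\Delta l=\Delta q=2\rho$.

Condition 1 of SMFCQ holds because $\nabla c_2\ne\mathbf 0$. Condition 2 holds with $\mathbf u=(-1,0)$ if $\mathcal E_1=\{2\}$, and with $\mathbf u=(-1,-\frac1{10})$ if $\mathcal E_2=\{2\}$. In both cases $\nabla c_1^T\mathbf u<0$. So the origin is not a KKT point, either in our sense or in that of [1, (3.9)–(3.11)]. *q.e.d.*

In this example $l_2(\mathbf d)=6(t-\rho)<0$ whenever $\rho>t$. The identity asserted in the proof of [1, Lemma 4] therefore fails, although the index set hypotheses of that lemma hold with $\mathcal E_1=\{2\}$.

## 4 Conclusion

Under (A1)–(A3), global convergence of the amended algorithm follows from one comparison. Near a non-KKT point satisfying MFCQ, a fixed vector $r\mathbf s$ forces a fixed decrease of $h$, and this can happen only finitely often.

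The original algorithm can fail because its model rewards pushing a violated constraint below zero. Step 3 removes that reward. It is invoked only after an overshooting step has been rejected, and it needs neither a filter nor extra variables. As in [1], the analysis concerns globally solved subproblems. We make no claim about local convergence rates or practical performance.

## References

[1] C.M. Chin, *On the global convergence of a trust region method for solving nonlinear constraints infeasibility problem*, Numerical Optimization Report, Department of Electrical Engineering, University of Malaya, (2003, revised 2004).

[2] R. Fletcher and S. Leyffer, *Filter-type algorithms for solving systems of algebraic equations and inequalities*, Numerical Analysis Report NA/204, University of Dundee, (2001).

[3] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Mathematical Programming, **91**, (2002), pp. 239–269.

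[4] R. Fletcher, S. Leyffer and Ph.L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM Journal on Optimization, **13**, (2002), pp. 44–59.

[5] A. Friedlander, J.M. Martínez and S.A. Santos, *A new trust region algorithm for bound constrained minimization*, Applied Mathematics and Optimization, **30**, (1994), pp. 235–266.

[6] D. Kiessling, S. Leyffer and C. Vanaret, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, (2024).

[7] T.G. Kolda, R.M. Lewis and V. Torczon, *Optimization by direct search: new perspectives on some classical and modern methods*, SIAM Review, **45**, (2003), pp. 385–482.

[8] J. Kyparisis, *On uniqueness of Kuhn–Tucker multipliers in nonlinear programming*, Mathematical Programming, **32**, (1985), pp. 242–246.

[9] J. Larson, M. Menickelly and L. Zebiane, *A feasible direction method with active-set identification for derivative-free optimization*, arXiv:2610.17101, (2026).

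[10] D.M. Topkis and A.F. Veinott, *On the convergence of some feasible direction algorithms for nonlinear programming*, SIAM Journal on Control, **5**, (1967), pp. 268–279.

[11] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM Journal of Research and Development, **16**, (1972), pp. 407–411.
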